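# What Observational Studies Can Prove about Probabilities of Causation with Nonbinary Treatment and Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data can narrow the bounds that experiments place on probabilities of causation. This paper determines limits on how far they can raise the lower bounds. Treatment and effect take finitely many values. The data are the experimental distributions and $r$ observational studies of the same population, with no covariates and no further assumptions. Our benchmark is the distribution under which the potential outcomes are independent.

We prove that if any event about the potential outcomes has a positive tight lower bound, then conditioning on at most $r+1$ hypothetical terms gives it benchmark probability at least $e^{-r}/14$. This holds for all numbers of treatments and outcomes. The number $r+1$ is optimal, and the constant is optimal within a factor of six. We also find the best possible lower bound on a conjunction whose terms have given probabilities. Finally, we find the exact exponential rate, as $r\to\infty$, of the rarest event that $r$ studies can prove to be common.

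## 1 Introduction

Probabilities of causation describe how one individual would respond to several treatments. They underlie unit selection (Li and Pearl 2019) and personalized decision-making (Mueller and Pearl 2022). Their usefulness rests on a surprising fact: confounded observational data can reveal something about individuals that a perfect experiment cannot.

Suppose that a hospital has tested ten doses of a drug, and that each dose gives a poor, fair or good outcome equally often. The hospital wants evidence that some patients never do worse on a higher dose. The trial cannot supply it. The hospital could obtain the records of a clinic whose physicians choose doses by their own judgment. Could those records settle the question? If not, how many clinics would be needed?

Pearl (1999) defined the binary probabilities of causation, and Tian and Pearl (2000) bounded them tightly. Li and Pearl (2023) studied how much observational data improve the binary bounds. For nonbinary variables, Li and Pearl (2022) gave recursive bounds on conjunctions, organized by the number of hypothetical terms. Shu, Wang, and Li (2025) found closed forms, which Shu and Li (2026) proved tight; see also Deja (2026). For several data sources, Zhang, Tian, and Bareinboim (2022) gave polynomial programs. Song et al. (2024) characterized the distributions of potential outcomes that are compatible with a categorical instrument.

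These works compute bounds from given data, and the tight nonbinary closed forms cover conjunctions and one observational study. We ask what *any* $r$ observational studies could prove about *any* counterfactual event. With finite variables and no information beyond the experiments and these studies, the answer is as follows.

- **Positive lower bounds (Theorem 5, the main result).** An event can be proved to occur only if $r+1$ hypothetical terms, together with independent chance, make it likely. In this sense each study is worth one hypothetical term. With one study, two terms always suffice, however many the event mentions.
- **One study (Theorem 4).** If no treatment is chosen by more than half of the population, no lower bound on an event about the potential outcomes exceeds four times its benchmark probability.
- **Conjunctions (Theorem 7).** We give the exact best-case lower bound for every $r$, in terms of the probabilities of the individual terms.
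- **Large lower bounds (Theorem 8).** We determine asymptotically how rare an event with a large lower bound can be. By this measure, studies combine additively for a binary treatment and more than additively for every nonbinary one.

## 2 Preliminaries

Let the treatment $X$ have values $x_1,\dots,x_m$, with $m\ge2$, and let the effect $Y$ have $n$ values. We identify $x_j$ with $j\in[m]=\{1,\dots,m\}$ and write $Y_j$ for $Y_{x_j}$. A *hypothetical term* is a statement $Y_j=y$. A *conjunction* joins such terms for distinct treatments.

The experiments give $p_j(y)=P(Y_j=y)$. In observational study $z\in[r]$, an individual would choose the treatment $X^z$. By consistency, that study gives $o^z_j(y)=P(X^z=j,Y_j=y)$. The studies may have different selection mechanisms, but they share the distribution of the potential outcomes. The $r$ values of a valid instrument are an example. All probabilities are taken as known.

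**Definition 1 (Compatible model).** A *model* is a joint distribution of the response type $\mathbf Y=(Y_1,\dots,Y_m)$ and the choice vector $\mathbf X=(X^1,\dots,X^r)$. It is *compatible* if it reproduces all $p_j$ and $o_j^z$.

Every model is induced by a structural causal model whose exogenous variable is $(\mathbf Y,\mathbf X)$. We assume that a compatible model exists.

**Definition 2 (Tight bounds).** An *event* is any set $E$ of pairs $(\mathbf y,\mathbf x)$. Its tight bounds $L(E)$ and $U(E)$ are its least and greatest probabilities over compatible models. We write $E_{\mathbf x}=\{\mathbf y:(\mathbf y,\mathbf x)\in E\}$. A *response event* is an event that depends only on $\mathbf y$.

With $r=1$, these events include all eight families of Li and Pearl (2022). Since $U(E)=1-L(E^c)$, every statement about lower bounds has a counterpart for upper bounds.

**Definition 3 (Benchmark).** The *benchmark* is the distribution $P_0(\mathbf y)=\prod_j p_j(y_j)$.

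Independence is not assumed, and the observational data may refute it. The benchmark is only a quantity that can be computed from the experiments. All proofs are in the appendix.

## 3 Probabilities of Causation with a Single Observational Study

We begin with the setting of Li and Pearl (2022).

**Theorem 4.** Suppose $r=1$ and $\pi_j=P(X=j)<1$ for all $j$. Let
$$K=\max_{j:\,\pi_j>0}\ \prod_{i\ne j}\frac1{1-\pi_i}.$$
Then every response event $E$ satisfies
$$L(E)\le K\,P_0(E).$$
For every such $\pi$, some data and some event give $L(E)=KP_0(E)>0$. Moreover, $K<e$ if $\pi$ is uniform, and $K\le4$ if all $\pi_j\le1/2$.

Note that the constant does not grow with $m$, $n$ or the number of hypothetical terms. The value $e$ comes from the probability that exactly one of many independent rare events occurs. A similar computation gives the correlation gap of Agrawal et al. (2012).

Theorem 4 says that rare events have small lower bounds. The next section shows that sufficiently rare events have lower bound exactly zero.

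## 4 Probabilities of Causation with Multiple Observational Studies

Call $(\mathbf x,C)$ a *witness* for $E$ if $C$ is a conjunction of at most $r+1$ hypothetical terms, $P_0(C)>0$, and
$$P_0(E_{\mathbf x}\mid C)\ \ge\ \frac{e^{-r}}{14}.$$
For a response event, $\mathbf x$ plays no role.

**Theorem 5.** Let $r\ge0$.

(a) For all $m$, $n$ and data, every event $E$ with $L(E)>0$ has a witness.

(b) Statement (a) fails if $r+1$ is replaced by $r$, whatever positive constant depending only on $r$ replaces $e^{-r}/14$.

(c) Statement (a) fails if $e^{-r}/14$ is replaced by a constant greater than $e^{-r-1}$, whatever fixed number of terms is allowed.

The counterexamples in (b) and (c) have a binary effect.

The form of (a) resembles Bourgain's theorem on coarse thresholds (Friedgut 1999, appendix). For $r=0$, the proof combines linear programming duality with a small-deviation inequality, as Alon et al. (2012) did for fractional matchings. The new difficulty is that observational studies can tie potential outcomes together, and we must show that one extra term per study pays for this.

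**Corollary 6.**

(a) Suppose every nonzero $p_j(y)$ is at least $p_{\min}$. Then $L(E)=0$ for every response event with $P_0(E)<p_{\min}^{\,r+1}e^{-r}/14$.

(b) For every event $E$, there is a compatible model in which every $(\mathbf y,\mathbf x)\in E$ of positive probability satisfies $\mathbf y\in C$ for some witness $(\mathbf x,C)$.

We next consider conjunctions. If the terms fail with probabilities $f_j$, the experiments alone give the Fréchet bound $\max\{0,1-\sum_j f_j\}$.

**Theorem 7.** Suppose $r\ge1$. Let $C$ be a conjunction of $k$ terms that fail with probabilities $f_j$. Put $f=\sum_jf_j$ and $f^*=\max_jf_j$, and let
$$B_{\rm in}=\min\{1-f^*,\ 1-f+rf^*\},\qquad B_{\rm out}=\min\{1-f^*,\ 1-f/r\}.$$
Then
$$L(C)\le\begin{cases}\max\{0,B_{\rm in}\},&k=m,\\ \max\{0,B_{\rm in},B_{\rm out}\},&k<m.\end{cases}$$
For all $r$, $k\le m$ and $(f_j)$, equality holds for some data with $n=r+2$.

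In particular, $L(C)=0$ whenever $f\ge r+1$. When $k=m>r$ and the $f_j$ are equal, the best possible bound is the Fréchet bound with $r$ terms deleted.

Finally, we ask how rare an event can be if the data prove it to be common. For $0<\lambda\le1$, let $R(r,m,\lambda)$ be the supremum of $\ln(1/P_0(E))$ over all $n$, all data, and all response events with $L(E)\ge\lambda$. Let $h(t)=-t\ln t-(1-t)\ln(1-t)$.

**Theorem 8.**

(a) $R(1,m,1)=(m-1)\ln\frac m{m-1}<1$.

(b) For all $r\ge1$,
$$R(r,m,\lambda)\le\ln\frac1\lambda+\min\Big\{r(m-1)h(1/m)+\frac m\lambda,\ \ r\ln r+\frac{6r}\lambda\Big\}.$$

(c) For fixed $\lambda$, as $r\to\infty$, uniformly in $m\ge2$,
$$R(r,m,\lambda)=(1+o(1))\;r\,\min\{(m-1)h(1/m),\ \ln r\}.$$

For $m=2$, the rate per study is $\ln2$, the same as in (a). For every $m\ge3$ it is strictly larger than in (a), and it grows like $\ln m$.

The extremal data in (c) prove that the treatment makes no difference to anyone. An experiment can reject this sharp null hypothesis, but it cannot confirm it when outcomes vary.

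**Corollary 9.** Fix $m$ and $\lambda$, and suppose each treatment has $n$ equally likely outcomes. As $n\to\infty$, the least $r$ for which some observational data give $L(Y_1=\dots=Y_m)\ge\lambda$ is $(1+o(1))\ln n/h(1/m)$.

## 5 Examples

### Choice of Dose

In the motivating example, $66$ of the $3^{10}$ response types are nondecreasing. Their benchmark probability is about $0.0011$. The threshold in Corollary 6(a) for one study is about $0.0029$. Whatever the clinic's records show, they are therefore compatible with a population in which no patient responds monotonically. With thirty doses, the same holds for the records of ten clinics.

### A Cancer Patient with Three Options

In the first example of Li and Pearl (2022), the three terms fail with probabilities $87/300$, $116/300$ and $111/300$. By Theorem 7, no single observational study could raise the lower bound above $0.34$. The experiment alone thus shows that one study cannot prove the pattern to be more likely than not.

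### Recording Preferences in a Trial

A trial may record each patient's preferred treatment before randomizing. It then gives $P(X=i,Y_j=y)$ for all $i$ and $j$. With two treatments, this is equivalent to an experiment plus one observational study (Dawid and Senn 2023).

With many treatments, it can be far stronger. Suppose $n=m$ and $Y_1=\dots=Y_m=X$ is uniform. The trial proves that the treatment makes no difference. By Theorem 5, separate observational studies cannot even give this event a positive lower bound unless $r\ge(1-o(1))m$.

## 6 Discussion

First, the theorems limit how high a lower bound can be and, by complementation, how low the upper bound on a common event can be. They do not prevent a study from ruling out an event that is already rare. Also, a witness is necessary for a positive lower bound, but it is not sufficient.

Second, in the extremal examples the choices are determined by the potential outcomes. Real studies may prove much less. If a finite covariate is recorded in the experiments and in all studies, the theorems apply within each stratum.

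Third, the factor $14$ comes from Feige's inequality. The recent improvement by Fu et al. (2026) reduces it to $4$, as noted after the proof. We do not know whether the best constant is exactly $e^{-r-1}$.

## 7 Conclusion

When experiments are combined with $r$ observational studies and nothing else, every positive lower bound on a finite-valued probability of causation has a witness with at most $r+1$ hypothetical terms. This limit is optimal and does not depend on the numbers of treatments and outcomes. It can be checked from the experiments before any observational data are collected.

## Appendix

### Proof of Theorems

Fix a compatible model $P$. Let $S_j=\{z:X^z=j\}$, so that $S_1,\dots,S_m$ partition $[r]$, with empty parts allowed. Call $(S_j,Y_j)$ the *state* of treatment $j$, and call $j$ *chosen* if $S_j\neq\emptyset$. We use two observations throughout.

**(O1)** The data depend only on the distributions of the individual states. Hence any model that preserves these $m$ distributions is compatible.

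**(O2)** If $o_j^z(y)=p_j(y)$, then in every compatible model, $Y_j=y$ implies $X^z=j$ almost surely. If $o_j^z(y)=0$, then $Y_j=y$ implies $X^z\ne j$ almost surely.

Put $u_j=P(S_j\ne\emptyset)$, so that $\sum_ju_j\le r$. When $u_j<1$, let $\rho_j$ be the distribution of $Y_j$ given $S_j=\emptyset$, and let $c_j=-\ln(1-u_j)$. An individual's *cost* $\kappa$ is the sum of $c_j$ over the treatments that the individual does not choose. Then
$$p_j(y)\ge e^{-c_j}\rho_j(y),\qquad \mathbb E\kappa=\sum_{j:\,u_j<1}(1-u_j)c_j\le\sum_ju_j\le r.\tag{1}$$

#### Proof of Theorem 4

Draw $(X,Y_X)$ from the observational distribution $o$. Draw each remaining $Y_i$ independently from $\rho_i=(p_i-o_i)/(1-\pi_i)$. The resulting model $Q$ is compatible by (O1). Shu and Li (2026, Lemma 4) use a similar independent completion.

For $\mathbf y$ with $P_0(\mathbf y)>0$, put $s_i=o_i(y_i)/p_i(y_i)\in[0,1]$. Then
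$$Q(\mathbf y)=P_0(\mathbf y)\sum_js_j\prod_{i\ne j}\frac{1-s_i}{1-\pi_i}\le KP_0(\mathbf y).$$
Indeed, $s_j=0$ when $\pi_j=0$, and $\sum_js_j\prod_{i\ne j}(1-s_i)$ is the probability that exactly one of $m$ independent events occurs. Other response types have $Q(\mathbf y)=0$. Hence $L(E)\le Q(E)\le KP_0(E)$.

For equality, suppose exactly one treatment succeeds for each individual, namely $j$ with probability $\pi_j$, and the individual chooses it. By (O2), the same holds in every compatible model. The event "only $j$ succeeds" then has lower bound $\pi_j$ and benchmark probability $\pi_j\prod_{i\ne j}(1-\pi_i)$. Take the maximizing $j$.

For uniform $\pi$, we have $K=(1-1/m)^{1-m}<e$. The bound $K\le4$ follows from $1/(1-t)\le4^t$ on $[0,1/2]$. ∎

#### Proof of Theorem 5

We use the following published result.

**Feige's inequality (Feige 2006, Theorem 1).** Let $\xi_1,\dots,\xi_s$ be independent and nonnegative, with means at most $1$. For every $\delta>0$,
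$$\Pr\Big(\sum_i\xi_i<\sum_i\mathbb E\xi_i+\delta\Big)\ge\min\Big\{\frac\delta{1+\delta},\frac1{13}\Big\}.$$

The right side is at least $g(\delta)=\min\{12\delta,1\}/13$.

**Part (a).** A *profile* assigns to each treatment a state of positive probability under $P$, in such a way that the sets $S_j$ partition $[r]$. A profile determines a pair $(\mathbf y,\mathbf x)$. A *record* is a profile with the outcomes of its unchosen treatments erased.

*Step 1: an additive certificate.* Encode a profile by the 0–1 vector that indicates the state of each treatment. The mean of this vector under $P$ is not a convex combination of profiles outside $E$. Otherwise (O1) would give a compatible model in which $E$ has probability zero.

By separation, there are real functions $\varphi_j$ of the states such that, with $M=\sum_j\mathbb E\varphi_j(S_j,Y_j)$,
$$\text{every profile with }\textstyle\sum_j\varphi_j\ge M\text{ lies in }E.\tag{2}$$
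If no profile lies outside $E$, take $\varphi_j=0$.

Adding a constant to $\varphi_j$ preserves (2). We may therefore assume that $\varphi_j(\emptyset,\cdot)$ has mean zero under $\rho_j$ whenever $u_j<1$. Let $d_j\ge0$ be its maximum on the support of $\rho_j$.

The *value* $\psi$ of a record is the sum of $\varphi_j$ over its chosen treatments. Under $P$, we have $\mathbb E\psi=M$ and $\mathbb E\kappa\le r$.

*Step 2: two neighboring records.* We claim that there are records $\alpha,\beta$ and a number $\gamma\in[0,1]$ such that
$$\gamma\psi(\alpha)+(1-\gamma)\psi(\beta)\ge M,\qquad\gamma\kappa(\alpha)+(1-\gamma)\kappa(\beta)\le r,\tag{3}$$
and at most $r+1$ treatments are chosen in $\alpha$ or $\beta$. The argument adapts a device from budgeted matching (Berger et al. 2011).

Maximize the expected value over distributions on records with expected cost at most $r$. The optimum is at least $M$. Besides nonnegativity, this linear program has two constraints. Hence some optimal solution is supported on two records $\omega,\omega'$, possibly equal.

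Form a multigraph on $[m]$ with one edge $\{X^z(\omega),X^z(\omega')\}$ for each study $z$, allowing loops. On each connected component, take all states from $\omega$ or all states from $\omega'$. The result is again a record, because both choices of each study lie in the same component.

Now take component $i$ from $\omega'$ with probability $\theta_i$. The expected value and expected cost are affine in $\theta$, since both are sums over treatments. Some constant vector $\theta$ reproduces the optimal solution. Maximize the expected value over the unit cube, subject to expected cost at most $r$. An optimal vertex has at most one fractional coordinate. Rounding that coordinate down and up gives records $\alpha,\beta$ that satisfy (3) and agree outside one component.

If that component has $t$ edges, it has at most $t+1$ vertices. Each of the other $r-t$ studies chooses the same treatment in both records. Thus at most $r+1$ treatments are chosen in $\alpha$ or $\beta$. If no coordinate is fractional, take $\alpha=\beta$.

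*Step 3: completing a record.* Let $\omega$ be a record with choice vector $\mathbf x$, and let $J$ contain its chosen treatments. Define a conjunction $C$ on $J$ as follows. A chosen treatment receives its recorded outcome, and an unchosen treatment receives an outcome attaining $d_j$. Then $P_0(C)>0$. Define the *slack*
$$\sigma=\psi(\omega)+\sum_{j\in J\text{ unchosen}}d_j-M.$$
Suppose that $d\ge0$ satisfies $d_j\le d$ for all $j\notin J$, and that $\sigma\ge\delta d$ for some $\delta>0$. We claim that
$$P_0(E_{\mathbf x}\mid C)\ge g(\delta)\,e^{-\kappa(\omega)}.\tag{4}$$

Draw $Y_j$ independently from $\rho_j$ for $j\notin J$. Together with $C$ and $\mathbf x$, this gives a profile. The variables $\xi_j=d_j-\varphi_j(\emptyset,Y_j)$ are independent and nonnegative, with means $d_j$. By (2), the profile lies in $E$ whenever
$$\sum_{j\notin J}\xi_j\le\sum_{j\notin J}d_j+\sigma.$$
If $d=0$, this always holds. If $d>0$, Feige's inequality applied to $\xi_j/d$ shows that it holds with probability at least $g(\delta)$. By (1), replacing each $\rho_j$ by $p_j$ retains at least the fraction $\exp(-\sum_{j\notin J}c_j)\ge e^{-\kappa(\omega)}$ of this probability. This proves (4).

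*Step 4: choosing the record.* Name the records so that $\psi(\beta)\ge\psi(\alpha)$. Then $\psi(\beta)\ge M$. Put $\eta=1/15$.

Suppose first that $\kappa(\beta)\le r+\eta$. Let $J$ consist of the treatments chosen in $\beta$ and, if there is one, an unchosen treatment with the largest $d_j$. Then $|J|\le r+1$, and (4) applies with $\delta=1$. It gives probability at least $e^{-r-\eta}/13$.

Suppose instead that $\kappa(\beta)>r+\eta$. Then (3) gives $\gamma>0$ and
$$\kappa(\alpha)\le r+\eta-\eta/\gamma.$$
Let $d$ be the largest $d_j$ among the treatments unchosen in $\alpha$, or $0$ if there are none. Consider two options.

1. Use $\alpha$. Let $J$ consist of its chosen treatments and an unchosen treatment attaining $d$, if there is one. The slack is $\sigma_1=\psi(\alpha)+d-M$.
2. Use $\beta$. Let $J$ consist of the treatments chosen in $\alpha$ or $\beta$. The slack is $\sigma_2\ge\psi(\beta)-M$.

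In both options, $|J|\le r+1$ and every $j\notin J$ is unchosen in $\alpha$. Hence $d_j\le d$ for $j\notin J$, and $\sum_{j\notin J}c_j\le\kappa(\alpha)$. The proof of (4) therefore applies to either option with the factor $e^{-\kappa(\alpha)}$.

By (3), $\gamma\sigma_1+(1-\gamma)\sigma_2\ge\gamma d$. So one option has slack at least $\gamma d$, and it gives
$$P_0(E_{\mathbf x}\mid C)\ge g(\gamma)\,e^{\eta/\gamma}\,e^{-r-\eta}.$$
Since $12\gamma e^{\eta/\gamma}\ge12e\eta>1$ and $e^{\eta/\gamma}\ge1$, this is again at least $e^{-r-\eta}/13$. Finally, $13e^{1/15}<14$.

**Part (b).** Let $r+1$ treatments, numbered $0,\dots,r$, share one outcome, which is a success with probability $\varepsilon$. If $r=0$, add a second treatment with a constant outcome that is never mentioned. In study $z$, an individual chooses treatment $0$ if the shared outcome is a success, and treatment $z$ otherwise.

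By (O2), in every compatible model, $Y_0$ is a success exactly when $X^z=0$, and $Y_z$ is a failure exactly when $X^z=z$. So all $r+1$ outcomes agree. The event that all of them are successes has lower bound $\varepsilon$. Given any $r$ terms, its benchmark probability is at most $\varepsilon$. Let $\varepsilon\to0$.

**Part (c).** Take $r+1$ groups of $k$ treatments. In group $0$, each treatment succeeds with probability $1/(k+1)$. In each group $z\ge1$, exactly one uniformly random treatment succeeds, and study $z$ chooses it.

Let $E$ say that group $0$ has no success and every other group has exactly one. By (O2) and the union bound, $L(E)\ge1/(k+1)$.

Condition $P_0$ on a fixed number of terms and let $k\to\infty$. The groups remain independent, and in each group the number of successes among the remaining treatments tends to a Poisson variable with mean $1$. Each group therefore meets its requirement with probability at most $e^{-1}+o(1)$. Hence $P_0(E\mid C)\le e^{-r-1}+o(1)$, uniformly in $C$. ∎

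*Remark.* Fu et al. (2026, Corollary 1.2) show that the probability in Feige's inequality is at least $\delta e^{-\delta}$ for $0<\delta\le1$. Taking $g(\delta)=\delta/e$ and $\eta=1/e$ in part (a) gives the constant $e^{-r-1-1/e}>e^{-r}/4$.

#### Proof of Corollary 6

For (a), a witness would give $P_0(E)\ge P_0(C)e^{-r}/14\ge p_{\min}^{\,r+1}e^{-r}/14$.

For (b), let $E'$ consist of the pairs $(\mathbf y,\mathbf x)\in E$ for which no witness $(\mathbf x,C)$ for $E$ has $\mathbf y\in C$. A witness $(\mathbf x,C)$ for $E'$ would also be a witness for $E$. Then $E'_{\mathbf x}\cap C$ would be empty, a contradiction. Hence $L(E')=0$. ∎

#### Proof of Theorem 7

Let $C$ be the conjunction of the terms $Y_j=a_j$ for $j\in J$.

*The inequality.* Suppose $t=L(C)>0$, and take a compatible model attaining $t$. Clearly $t\le1-f^*$. Fix a pair $\omega=(\mathbf y,\mathbf x)$ that satisfies $C$ and has positive probability. Let $\omega'$ be any pair of positive probability that does not satisfy $C$, and let $F\subseteq J$ be its set of failed terms.

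Form a multigraph on $F\cup([m]\setminus J)$. For each study $z$, include the edge $\{X^z(\omega),X^z(\omega')\}$ if both ends are vertices. We claim that $F$ lies in one component.

Otherwise some component $W$ contains a nonempty proper part of $F$. Exchange between $\omega$ and $\omega'$ the outcomes of all treatments in $W$. Also exchange their choices in every study in which either of them chooses a treatment in $W$.

In such a study, both choices lie in $W\cup(J\setminus F)$, and the two individuals have equal outcomes on $J\setminus F$. So the study's two observations are simply exchanged. The observations in the other studies do not change, and neither do the experimental data. However, both new individuals violate $C$. Applying the exchange to a small positive mass lowers the probability of $C$, a contradiction.

Let $s$ be the number of studies with $X^z(\omega)\notin J$, and let $N$ be the number with $X^z(\omega)\in F$. There are two cases.

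- If the component of $F$ lies inside $J$, it has at most $N$ edges. Hence $|F|\le N+1$.
- Otherwise it has at most $N+s$ edges and a vertex outside $F$. Hence $|F|\le N+s$.

For pairs that satisfy $C$, put $|F|=N=0$. Averaging over $\omega'$ gives
$$f\le(r-s)f^*+\max\{1,s\}(1-t).$$
If $s=0$, then $t\le1-f+rf^*$, so $t\le B_{\rm in}$. If $s\ge1$, then $k<m$, and $f^*\le1-t$ gives $f\le r(1-t)$. So $t\le B_{\rm out}$.

*Attainment.* If the stated bound is zero or $f=0$, any data with the given $f_j$ attain it. Otherwise choose a treatment $j_0$ and a length $\ell$ as follows.

- To attain $B_{\rm in}$, take $j_0\in J$ with $f_{j_0}=f^*$, and put $\ell=f^*$.
- To attain $B_{\rm out}$, take $j_0\notin J$, and put $\ell=\max\{f^*,f/r\}$.

Let the population be $[0,1)$. Treatment $j_0$ has a "bad" outcome on $[0,\ell)$ and a "good" outcome elsewhere. If $j_0\in J$, the good outcome is $a_{j_0}$.

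We use the wrap-around rule of McNaughton (1959). Lay intervals of lengths $f_j$, for $j\in J\setminus\{j_0\}$, end to end on $[0,\infty)$. For $z\in[r]$, translate $[(z-1)\ell,z\ell)$ onto $[0,\ell)$ and call it layer $z$. Translate the occupied part beyond $r\ell$, of length $\ell'\geq 0$, onto $[\ell,\ell+\ell')$ and call it layer $0$. In both cases, $1-\ell-\ell'$ is the bound to be attained. The pieces of one treatment do not overlap, because $f_j\le\ell$.

Give treatment $j$ the outcome "failure $z$" on its piece of layer $z$, and $a_j$ elsewhere. All remaining treatments have constant outcomes. In study $z$, an individual chooses the treatment whose piece of layer $z$ contains that individual, or $j_0$ if there is none.

By (O2), in every compatible model and for $z\ge1$, "failure $z$" under $j$ implies $X^z=j$. The good outcome under $j_0$ implies $X^z=j_0$. So $C$ can fail only if $j_0$ has its bad outcome or some treatment has "failure $0$". This has probability at most $\ell+\ell'$. ∎

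#### Proof of Theorem 8

We use a change of measure. Suppose $Q$ and $Q_0$ are distributions on one finite set, and $\ln(Q/Q_0)\le c+Z$ holds $Q$-almost surely, where $Z\ge0$. If $Q(E)\ge\lambda$, Jensen's inequality gives
$$Q_0(E)\ge\mathbb E_Q[\mathbf 1_Ee^{-c-Z}]\ge\lambda\exp\big(-c-\mathbb E_QZ/\lambda\big).\tag{5}$$
We also use $a\,\ln^+(w/a)\le w/e$ for $a,w>0$, where $\ln^+=\max\{\ln,0\}$.

**Part (a) and the first bound in (b).** Let $Q$ draw $\mathbf S=(S_1,\dots,S_m)$ as under $P$, and then draw each $Y_j$ independently from its conditional distribution given $S_j$. This model is compatible by (O1). Let $Q_0$ be the product of the $m$ state distributions. Its marginal on $\mathbf Y$ is $P_0$, and
$$Q/Q_0=P(\mathbf S)\big/\textstyle\prod_jP(S_j).$$

For $r=1$, this ratio is $e^\kappa$. By concavity,
$$\mathbb E\kappa=-\sum_j(1-\pi_j)\ln(1-\pi_j)\le(m-1)\ln\frac m{m-1}.$$
So (5) gives the upper bound in (a). For equality, use the example of Theorem 4 with uniform $\pi$ and the event that exactly one treatment succeeds.

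For general $r$, we have $P(\mathbf S)\le\min_jP(S_j)\le\prod_jP(S_j)^{1/m}$. Put $w(S)=m^{-|S|}(1-1/m)^{r-|S|}$. These weights sum to $1$ over $S\subseteq[r]$, and every partition satisfies $\sum_j\ln(1/w(S_j))=rm\,h(1/m)$. Therefore
$$\ln\frac Q{Q_0}\le\frac{m-1}m\sum_j\ln\frac1{P(S_j)}\le r(m-1)h(1/m)+\sum_j\ln^+\frac{w(S_j)}{P(S_j)}.$$
The last sum has mean at most $m/e$. Now apply (5).

**The second bound in (b).** Here we also resample which treatments are chosen, while keeping them distinct.

Give each treatment an independent, uniformly random, infinite binary string. Put $k=\lceil\log_2r\rceil$. For an individual and a chosen treatment $j$, consider the shortest prefix of the string of $j$ that has length at least $k$ and begins no other chosen treatment's string. Call its length $\ell_j$.

For $\ell\ge k$, the probability that $\ell_j>\ell$ is at most $r2^{-\ell}$. So $\ell_j-k$ has mean at most $2$. We can therefore fix distinct strings such that
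$$\mathbb E_P\sum_{j\text{ chosen}}(\ell_j-k)\le2r.$$

The *tag* of a chosen treatment consists of $S_j$ and this prefix. An unchosen treatment has an empty tag. Let $T$ be the individual's set of nonempty tags, and put $a_\tau=P(\tau\in T)$. Let $\nu_\tau$ be the conditional distribution, given $\tau\in T$, of the treatment carrying $\tau$ and its outcome.

Define $Q$ in three steps.

1. Draw $T$ as under $P$.
2. For each $\tau\in T$ independently, draw a treatment and its outcome from $\nu_\tau$, and give that treatment the tag $\tau$.
3. Draw the outcome of every remaining treatment $j$ independently from $\rho_j$.

No prefix in $T$ extends another, so the treatments drawn in step 2 are distinct. Under both $P$ and $Q$, treatment $j$ has tag $\tau$ and outcome $y$ with probability $a_\tau\nu_\tau(j,y)$. Thus it is unchosen with probability $1-u_j$ under both. Each treatment's distribution of tag and outcome is therefore preserved, and $Q$ is compatible.

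Let $Q_0$ be the product of these $m$ distributions. Its marginal on $\mathbf Y$ is $P_0$. The factors $\nu_\tau$ and $\rho_j$ cancel in $Q/Q_0$, leaving
$$\ln\frac Q{Q_0}=\ln P(T)+\sum_{\tau\in T}\ln\frac1{a_\tau}+\kappa.$$

Give a tag with set $S\ne\emptyset$ and prefix length $\ell\ge k$ the weight $w_\tau=r^{1-|S|}2^{-k}4^{k-\ell}$. The total weight of all possible tags is $2r\big((1+1/r)^r-1\big)\le2(e-1)r$. The sets in $T$ partition $[r]$ and $2^k\le2r$, so
$$\sum_{\tau\in T}\ln\frac1{w_\tau}\le r\ln r+r\ln2+\ln4\sum_{\tau\in T}(\ell_\tau-k).$$
Since $\ln P(T)\le0$, we obtain $\ln(Q/Q_0)\le r\ln r+Z$, where
$$Z=r\ln2+\ln4\sum_{\tau\in T}(\ell_\tau-k)+\sum_{\tau\in T}\ln^+\frac{w_\tau}{a_\tau}+\kappa.$$
By (1), $\mathbb E_QZ\le r\big(\ln2+2\ln4+2(e-1)/e+1\big)<6r$. Apply (5).

**The upper bound in (c).** We have $\ln m\le(m-1)h(1/m)\le\ln m+1$. The first inequality holds because $m-1$ indicators determine a uniform $m$-valued variable. The second follows from the formula for $h$.

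If $m\le r$, then $m=o(r\ln m)$ uniformly, so both error terms in (b) are negligible. If $m>r$, the minimum in (c) is $\ln r$, and the second bound in (b) suffices.

**The lower bound in (c).** For a map $x:[r]\to[m]$, call $x^{-1}(j)$ its $j$th block. Call a family of such maps *rigid* if it has the following property: whenever $x_1,\dots,x_m$ are members and the blocks $x_j^{-1}(j)$ partition $[r]$, all the $x_j$ are equal.

Given a rigid family of size $n$, use its members as the outcomes. Each individual has a uniformly random member $x$, has $Y_j=x$ for every $j$, and chooses $x(z)$ in study $z$. By (O2), in every compatible model, $S_j$ is the $j$th block of $Y_j$. Rigidity then forces $Y_1=\dots=Y_m$. This event has benchmark probability $n^{1-m}$, so
$$R(r,m,\lambda)\ge(m-1)\ln n.\tag{6}$$

The quantity $R$ is nondecreasing in $r$ and $m$. Indeed, we may add a study in which everyone chooses treatment $1$, or an unused treatment with a constant outcome. By passing to subsequences, it suffices to treat two cases as $r\to\infty$: either $m\to\infty$, or $m$ is fixed.

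Both cases use the sphere construction of Behrend (1946). By the pigeonhole principle, some $V\subseteq\{0,\dots,q-1\}^d$ of size at least $q^{d-2}/d$ lies on a sphere. By strict convexity, for $v_1,\dots,v_m\in V$,
$$v_1+\dots+v_{m-1}=(m-1)v_m\quad\Longrightarrow\quad v_1=\dots=v_m.\tag{7}$$

*Case 1: $m\to\infty$.* Index the studies by pairs $(i,s)\in[d]\times[m+q-2]$. For $v\in V$, let study $(i,s)$ choose $s-v(i)$ if this lies in $[m-1]$, and $m$ otherwise.

Suppose the blocks taken from $v_1,\dots,v_m$ partition the studies. Then for each $i$, the numbers $v_j(i)+j$ with $j<m$ are a permutation of the numbers $v_m(i)+j$ with $j<m$. Summing and applying (7) shows that the family is rigid.

Apply this construction with $m'=\min\{m,\lfloor r/\ln r\rfloor\}$ treatments, $q=\lceil m'/\ln m'\rceil$ and $d=\lfloor r/(m'+q)\rfloor$. Then $d\to\infty$, $dm'=(1-o(1))r$, and $\ln|V|\ge(1-o(1))d\ln m'$. By (6),
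$$R(r,m,\lambda)\ge(1-o(1))\,r\ln\min\{m,r\},$$
as required.

*Case 2: $m$ fixed.* We need a rigid family of size $e^{rh(1/m)-o(r)}$. For $m=2$, the family of all $2^r$ maps is rigid. For $m\ge3$, such families are known as multicolored sum-free sets (Coppersmith and Winograd 1990; Vrana and Christandl 2015; Lovász and Sauermann 2019). We include the hashing argument for completeness.

We may assume $r=mb$. Call a map *balanced* if all its blocks have size $b$. There are $m^re^{-o(r)}$ balanced maps. Put $\Lambda=(m-1)^{(m-1)/(m-2)}$. Since $c\ln c/(c-1)$ is increasing for $c>1$, we have $c^c\le\Lambda^{c-1}$ for $1\le c\le m-1$.

Choose a prime $N$ between $2m^m\Lambda^b$ and $4m^m\Lambda^b$. Take $d=\lfloor\sqrt{\ln N}\rfloor$ and $q=\lfloor N^{1/d}/m\rfloor$, and read the vectors of $V$ as integers in base $mq$. No carries or reductions modulo $N$ occur in (7). We obtain a set $A\subseteq\mathbb Z_N$ of size $N^{1-o(1)}$ that satisfies (7).

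Choose $w_1,\dots,w_r$ and $t_1,\dots,t_{m-1}$ independently and uniformly in $\mathbb Z_N$. Write $w(S)=\sum_{z\in S}w_z$, and define
$$H_j(S)=t_j+w(S)\quad(j<m),\qquad H_m(S)=\frac{\sum_{j<m}t_j+w([r]\setminus S)}{m-1}.$$
Every partition satisfies $\sum_{j<m}H_j(S_j)=(m-1)H_m(S_m)$. *Keep* a balanced map if its $m$ hashes all equal one element of $A$. This has probability $|A|/N^{m-1}$, independently of $w$.

Condition on $x$ being kept. Let $x'\ne x$ be a balanced map whose $j$th block equals that of $x$ for some $j$. If $x'$ is also kept, all its hashes equal those of $x$. Hence corresponding blocks have equal $w$-sums.

The matrix of these linear conditions on $w$ is the incidence matrix of the directed multigraph on $[m]$ with arcs $x(z)\to x'(z)$. If this graph has $s$ connected components, the rank is $m-s\ge1$. The conditions therefore hold with probability $N^{-(m-s)}$.

The shared block gives an isolated vertex, so all component sizes $c_i$ are at most $m-1$. There are at most $m^m$ partitions of $[m]$ into components. Each arises from at most $\prod_ic_i^{c_ib}\le\Lambda^{b(m-s)}$ maps $x'$. So the expected number of kept maps $x'$ that share a block with $x$ is at most $m^m\Lambda^b/N\le1/2$.

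It follows that, for some choice of the hashes, the number of kept maps that share no block with another kept map is at least
$$m^re^{-o(r)}\frac{|A|}{2N^{m-1}}=\exp\big(r\ln m-b(m-1)\ln(m-1)-o(r)\big)=e^{rh(1/m)-o(r)}.$$

These maps form a rigid family. Suppose that blocks taken from its members $x_1,\dots,x_m$ form a partition. That partition is balanced, and its hashes lie in $A$. By (7), the hashes are equal, so the partition is a kept map. It shares a block with every $x_j$, and therefore equals every $x_j$. Now (6) completes the proof. ∎

#### Proof of Corollary 9

The event has benchmark probability $n^{1-m}$. Theorem 8(b) therefore requires $r\,h(1/m)\ge\ln n-O(1)$. Conversely, Case 2 gives a rigid family with at least $n$ members for some $r=(1+o(1))\ln n/h(1/m)$. Any $n$ of its members form a rigid family, and the corresponding data give lower bound $1$. ∎

### Calculation in the Examples

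**Choice of dose.** With $m$ doses and three outcomes, there are $\binom{m+2}2$ nondecreasing response types. For $m=10$ and $r=1$,
$$66/3^{10}<0.0012<1/(126e).$$
For $m=30$ and $r=10$,
$$496/3^{30}<3\times10^{-12}<3^{-11}e^{-10}/14.$$

**A cancer patient with three options.** Here $k=m=3$, $f=314/300$ and $f^*=116/300$. With $r=1$,
$$B_{\rm in}=\min\{184/300,\ 102/300\}=0.34.$$

**Recording preferences in a trial.** If $r+1\le m$, then given at most $r+1$ terms, the event $Y_1=\dots=Y_m$ has benchmark probability at most $m^{r+1-m}$. A positive lower bound thus requires $(m-r-1)\ln m\le r+\ln14$. This gives $r\ge(1-o(1))m$.
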